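\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TV}[1]{\|#1\|_{\rm TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{How Many Samples Does the Network Nullspace Property Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network nullspace property certifies that total variation minimization recovers a clustered graph signal from a given set of nodes. We ask how small such a set can be, and determine the worst case exactly. Suppose the boundary of a cluster has weight $w$, and cutting any boundary node off from the other clusters costs at least $\lambda$. Then fewer than $(\kappa+1)w/\lambda$ samples in this cluster suffice for the property with constant $\kappa$. This count is best possible for all $\kappa$, $w$ and $\lambda$. For exact recovery we prove a finer bound, also best possible, which charges each boundary node according to its own connectivity and is achieved in polynomial time. We also obtain a sharp Koksma inequality on weighted graphs.
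\end{abstract}

\begin{IEEEkeywords}
compressed sensing, total variation, sampling sets, edge connectivity, network flows
\end{IEEEkeywords}

\section{Introduction}

Jung and Hulsebos \cite{JH} showed that total variation (TV) minimization recovers a clustered graph signal whenever the sampled nodes satisfy the network nullspace property (NNSP). The property asks that the samples be able to absorb a flow of $\kappa>1$ times the weight of every boundary edge, in whichever direction it crosses that edge.

In compressed sensing, a nullspace property usually comes with a count of the measurements needed to achieve it. We know of no such count for the NNSP beyond the obvious ones. The existing constructions sample all endpoints of boundary edges \cite{JH}, or a strongly attached neighbour of each endpoint \cite{JTM}. Other work tests a given sampling set \cite{JHM} or studies sampling strategies empirically \cite{BJ,MJ}.

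This paper determines the count. The role of sparsity is played by the boundary weight divided by the connectivity, and there is no logarithmic factor. For exact recovery, Theorem~\ref{thm_local} gives the optimal bound in terms of the connectivities of the individual boundary nodes, together with an efficient algorithm. Theorem~\ref{thm_sharp} gives the optimal bound for every $\kappa$ in terms of the smallest of these connectivities. Both theorems sample boundary nodes only. Theorem~\ref{thm_koksma} yields sampling sets that are chosen without knowing the clusters.

Choosing samples for the NNSP is a form of simultaneous source location \cite{AGG}, as is the label selection problem of Guillory and Bilmes \cite{GB}. The algorithms for these problems \cite{AGG,CLM,JMP} approximate the optimum of a given instance, whereas we bound the optimum itself. The closest bound of our kind is due to Kleinberg, Sandler and Slivkins \cite{KSS}. In a graph of edge connectivity $\lambda$, they find $O((a/\varepsilon)\log(1/\varepsilon))$ nodes that detect every cut of at most $a\lambda$ edges with at least an $\varepsilon$ fraction of the nodes on each side. For $a=1$ they need only $1/\varepsilon$ nodes. Theorem~\ref{thm_koksma} gives $\lfloor a/\varepsilon\rfloor+1$ for all $a$.

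The optimal constant $\kappa+1$ draws on the theory of modular orientations. Jafari \cite{Jaf} and Naserasr \cite{Nas} recently proved that edge connectivity $4p+2$ guarantees a modulo $(2p+1)$-orientation, improving on the value $6p$ of \cite{LTWZ}. One of our tools, Lemma~\ref{lem_cover}, is the real-valued counterpart of their theorems. We include a short proof of it but do not claim it as new.

\section{Problem Formulation}

\subsection{Data Graph and Clusters}

Let $\G=(\V,\E,\mathbf W)$ be a connected undirected graph with $N$ nodes and positive edge weights $W_e$. For disjoint $A,A'\subseteq\V$, let $W(A,A')$ be the total weight of the edges between them, and put $d(A):=W(A,\V\setminus A)$. The \emph{edge connectivity} $\lambda(\G)$ is the minimum of $d(A)$ over $\emptyset\ne A\ne\V$. For a vector $\mu$ indexed by nodes we write $\mu(A):=\sum_{i\in A}\mu_i$.

We fix a partition $\F$ of $\V$ into at least two clusters. Its boundary $\partial\F$ consists of the edges joining different clusters and has total weight $W(\partial\F)$. A signal $x\in\mathbb R^{\V}$ is \emph{clustered} if it is constant on each cluster.

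\subsection{Graph Signal Recovery}

The total variation of $x$ is
\[
\TV{x}:=\sum_{\{i,j\}\in\E}W_{i,j}\,|x[i]-x[j]|.
\]
From the values of $x$ on a sampling set $\M\subseteq\V$ we compute
\begin{equation}\label{eq_tv}
\hat x\in\argmin_{\tilde x\in\mathbb R^{\V}}\TV{\tilde x}
\quad\text{s.t. }\tilde x[i]=x[i]\text{ for }i\in\M .
\end{equation}
We denote by $\Delta_\F(x)$ the minimum of $\TV{x-x_c}$ over all clustered signals $x_c$.

\section{Sampling Bounds}

\subsection{Network Nullspace Property}

Orient the edges arbitrarily. A flow assigns a real number $f[e]$ to each edge, where a negative value means flow against the orientation.

\begin{definition}[\cite{JH}]
Let $\kappa>1$. The set $\M$ satisfies NNSP-$(\F,\kappa)$ if for every signature $\sigma\in\{-1,1\}^{\partial\F}$ there is a flow that is conserved at all nodes outside $\M$ and satisfies
\[
f[e]=\kappa\sigma_eW_e\ \ (e\in\partial\F),\qquad |f[e]|\le W_e\ \ (e\notin\partial\F).
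\]
\end{definition}

We use two results from \cite[Theorems 3 and 4]{JH}. If $\M$ satisfies NNSP-$(\F,\kappa)$ for some $\kappa>1$, then every clustered signal is the unique solution of its problem \eqref{eq_tv}. If $\M$ satisfies NNSP-$(\F,2)$, then for every signal $x$ and every solution $\hat x$,
\begin{equation}\label{eq_stable}
\TV{\hat x-x}\le 6\,\Delta_\F(x).
\end{equation}

For a node $i$ in a cluster $\C$, define
\[
b_i:=W(\{i\},\V\setminus\C),\qquad
\lambda_i:=\min_{i\in A\subseteq\C}d(A).
\]
Thus $\lambda_i$ is the value of a maximum flow from $i$ to the other clusters. The \emph{boundary nodes} of $\C$ form the nonempty set $\B_\C:=\{i\in\C:b_i>0\}$. Our bounds involve
\[
w_\C:=b(\C),\quad
\lambda_\C:=\min_{i\in\B_\C}\lambda_i,\quad
s_\C:=\sum_{i\in\B_\C}\frac{b_i}{\lambda_i}.
\]
These satisfy $\lambda(\G)\le\lambda_\C\le w_\C$ and $1\le s_\C\le w_\C/\lambda_\C$.

The signatures can be eliminated from the definition. A related test by flows within clusters appears in \cite{JHM}.

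\begin{lemma}\label{lem_cut}
A set $\M$ satisfies NNSP-$(\F,\kappa)$ if and only if, for every cluster $\C$,
\begin{equation}\label{eq_cut}
\kappa\, b(A)\le W(A,\C\setminus A)\quad\text{for all }A\subseteq\C\setminus\M .
\end{equation}
The inequality in \eqref{eq_cut} is equivalent to $(\kappa+1)b(A)\le d(A)$.
\end{lemma}

Condition \eqref{eq_cut} can be tested by one maximum flow computation inside $\C$. Join a source to each $i\in\C\setminus\M$ with capacity $\kappa b_i$, treat $\M\cap\C$ as the sink, and check whether the source edges can be saturated.

\subsection{Exact Recovery of Clustered Signals}

Sampling all boundary nodes satisfies \eqref{eq_cut}. Algorithm~\ref{alg} prunes this set, beginning with the least connected nodes. A similar pruning order is used for source location with non-simultaneous demands \cite{AIMF}.

\begin{algorithm}[h]
\caption{Pruning by connectivity}\label{alg}
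\begin{algorithmic}[1]
\For{each cluster $\C\in\F$}
\State $\M_\C\gets\B_\C$
\For{$i\in\B_\C$ in order of nondecreasing $\lambda_i$}
\If{$\M_\C\setminus\{i\}$ satisfies \eqref{eq_cut} for $\C$}
\State $\M_\C\gets\M_\C\setminus\{i\}$
\EndIf
\EndFor
\EndFor
\State \Return $\M=\bigcup_\C\M_\C$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_local}
For every $\kappa>1$, Algorithm~\ref{alg} uses at most $2N$ maximum flow computations and returns a set $\M$ that satisfies NNSP-$(\F,\kappa)$ and
\begin{equation}\label{eq_local}
|\M\cap\C|<2\kappa\,s_\C\quad\text{for all }\C\in\F .
\end{equation}
In particular, with $\kappa=\min_\C(\lfloor2s_\C\rfloor+1)/(2s_\C)$ it returns a set with
\begin{equation}\label{eq_exact}
|\M\cap\C|\le\lfloor 2s_\C\rfloor\quad\text{for all }\C\in\F
\end{equation}
from which \eqref{eq_tv} recovers every clustered signal.
\end{theorem}

A single weakly connected node has little effect on \eqref{eq_exact}, since each node contributes at most $1$ to $s_\C$.

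The bound can also be expressed through the effective resistances $R_e$ of $\G$. For a boundary edge $e=\{i,j\}$ we have $\lambda_i\ge1/R_e$, because an effective conductance is at most the weight of any separating cut. Hence \eqref{eq_exact} implies
\[
|\M|\le4\sum_{e\in\partial\F}W_eR_e .
\]
The sum is the expected number of boundary edges in a weighted random spanning tree. The same quantity governs online prediction on graphs \cite{CGVZ}.

\subsection{Recovery of Approximately Clustered Signals}

The error bound \eqref{eq_stable} needs $\kappa=2$, so we next ask how the number of samples grows with $\kappa$. Theorem~\ref{thm_local} gives fewer than $2\kappa w_\C/\lambda_\C$ samples in $\C$. A different argument lowers the factor $2\kappa$ to $\kappa+1$.

\begin{theorem}\label{thm_sharp}
For every $\kappa>1$ there is a set $\M$ of boundary nodes that satisfies NNSP-$(\F,\kappa)$ and
\begin{equation}\label{eq_sharp}
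|\M\cap\C|\le\Big\lceil\frac{(\kappa+1)\,w_\C}{\lambda_\C}\Big\rceil-1
\quad\text{for all }\C\in\F .
\end{equation}
In particular, fewer than $6\,W(\partial\F)/\lambda(\G)$ samples suffice for \eqref{eq_stable}.
\end{theorem}

{\bf A converse.} Neither \eqref{eq_exact} nor \eqref{eq_sharp} can be lowered by a single sample, for any value of the parameters.

\begin{proposition}\label{prop_lower}
Let $0<\lambda\le w$ and $\kappa>1$. Each of the following statements holds for arbitrarily large graphs with two clusters in which $w_\C=w$ and all boundary nodes have $\lambda_i=\lambda$, so that $s_\C=w/\lambda$.
\begin{itemize}
\item[(a)] Every set satisfying NNSP-$(\F,\kappa)$ has at least $\lceil(\kappa+1)w/\lambda\rceil-1$ nodes in each cluster.
\item[(b)] Every set from which \eqref{eq_tv} uniquely recovers all clustered signals has at least $\lfloor2w/\lambda\rfloor$ nodes in each cluster.
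\end{itemize}
\end{proposition}

\subsection{Sampling without Knowledge of the Partition}

Theorems~\ref{thm_local} and~\ref{thm_sharp} use $\F$ to place the samples. The rounding argument behind Theorem~\ref{thm_sharp} also gives a statement that involves no partition. It is a graph analogue of Koksma's inequality for equally spaced points \cite{KN}.

\begin{theorem}\label{thm_koksma}
Let $\pi$ be a probability vector on $\V$ and let $k\ge1$ be an integer. There are nodes $i_1,\dots,i_k$, not necessarily distinct, such that every signal $u$ satisfies
\begin{equation}\label{eq_koksma}
\Big|\sum_{i\in\V}\pi_i\,u[i]-\frac1k\sum_{l=1}^ku[i_l]\Big|
\le\frac{\TV{u}}{k\,\lambda(\G)} .
\end{equation}
For each $k$, the statement becomes false if the right side is multiplied by a constant smaller than $1$.
\end{theorem}

Applying \eqref{eq_koksma} to indicator signals gives
\begin{equation}\label{eq_hit}
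\pi(A)\le\frac{d(A)}{k\,\lambda(\G)}
\quad\text{if }A\cap\{i_1,\dots,i_k\}=\emptyset .
\end{equation}
Take $\pi$ uniform. If $k>a/\varepsilon$, the chosen nodes meet every set with $|A|\ge\varepsilon N$ and $d(A)\le a\lambda(\G)$, which is the improvement on \cite{KSS} stated in the introduction. The objective of \cite{GB} is the minimum of $d(A)/|A|$ over nonempty unsampled sets $A$. By \eqref{eq_hit}, $k$ labels can always make it at least $k\lambda(\G)/N$.

\begin{corollary}\label{cor}
Write $\lambda=\lambda(\G)$.
\begin{itemize}
\item[(a)] Let $\kappa>1$ and let $\beta\in\mathbb R_+^{\V}$ be nonzero. There is one set of at most $\lceil(\kappa+1)\beta(\V)/\lambda\rceil$ nodes that satisfies NNSP-$(\F,\kappa)$ for all partitions $\F$ with $b_i\le\beta_i$ at every node.
\item[(b)] For every $\F$ and $k\ge1$ there is a set of fewer than $k+6W(\partial\F)/\lambda$ nodes such that, for every signal $x$, all solutions of \eqref{eq_tv} satisfy
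\[
\frac1N\sum_{i\in\V}(\hat x[i]-x[i])^2\le\frac{36\,\Delta_\F(x)^2}{k\lambda^2}.
\]
\end{itemize}
\end{corollary}

Part (b) addresses the remark in \cite{JH} that \eqref{eq_stable} does not directly quantify the mean squared error.

\section{Examples}

\subsection{Chain and Ring Graphs}

The chain graph in the first experiment of \cite{JH} has weight $4$ inside clusters and weight $2$ between them. Every cluster has $s_\C=w_\C/\lambda_\C=1$. For $\kappa=2$, Theorem~\ref{thm_sharp} allows two samples per cluster, while one is enough. Our bounds are therefore not optimal for each individual graph.

Now take a ring with unit weights, cut into arcs of at least two nodes. Again $s_\C=w_\C/\lambda_\C=1$. An unsampled end node of an arc violates \eqref{eq_cut} for every $\kappa>1$. Here both samples are needed.

\subsection{Hypercube}

Let $\G$ be the hypercube of dimension $D\ge2$ with unit weights, so that $N=2^D$ and $\lambda(\G)=D$. Split it into two opposite facets. Every node is a boundary node, so sampling the whole boundary means sampling all $N$ nodes.

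By Corollary~\ref{cor}(a), $\lceil(\kappa+1)N/D\rceil$ nodes suffice. The same nodes serve every partition in which each node has at most one neighbour outside its cluster.

For comparison, suppose a facet $\C$ contains $m$ samples. Then \eqref{eq_cut} with $A=\C\setminus\M$ gives $\kappa(N/2-m)\le m(D-1)$. Hence at least $\kappa N/(D-1+\kappa)$ samples are necessary in total, even for this one partition.

\section{Conclusions}

In the worst case, the NNSP with constant $\kappa$ requires exactly $\lceil(\kappa+1)w_\C/\lambda_\C\rceil-1$ samples in a cluster. Exact recovery requires $\lfloor2s_\C\rfloor$ samples in the worst case, and these can be found efficiently. Restricting the samples to boundary nodes does not increase either count.

Two questions remain open. We do not know whether $2\kappa$ can be replaced by $\kappa+1$ in the local bound \eqref{eq_local}. Also, our proof of Theorems~\ref{thm_sharp} and~\ref{thm_koksma} uses a closest lattice vector and gives no polynomial-time algorithm. Algorithm~\ref{alg} achieves the bound $(\kappa+1)w_\C/\lambda_\C$ up to the factor $2\kappa/(\kappa+1)$, which is $4/3$ for $\kappa=2$.

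\section{Proofs}

\subsection{The Cut Condition}

We use Gale's theorem \cite{Gale} in the following form. Let $g$ be a vector on the nodes of a weighted graph whose entries sum to zero. Then $g$ is the net outflow of a flow with $|f[e]|\le W_e$ if and only if $|g(A)|\le d(A)$ for all $A$. By complementation, it suffices to check the sets that avoid one fixed node.

\begin{proof}[Proof of Lemma~\ref{lem_cut}]
The two forms of the inequality agree because $d(A)=W(A,\C\setminus A)+b(A)$ for $A\subseteq\C$.

Suppose the NNSP holds. Choose a signature that directs all boundary edges at $\C$ into $\C$. A set $A\subseteq\C\setminus\M$ then receives $\kappa b(A)$ units over boundary edges. These units must leave over the edges to $\C\setminus A$, which gives \eqref{eq_cut}.

Conversely, assume \eqref{eq_cut}. Every cluster contains a sample, since otherwise $A=\C$ would violate it. Fix a signature and put the prescribed flow on $\partial\F$. The resulting net inflow $g_i$ at node $i$ satisfies $|g_i|\le\kappa b_i$. In the subgraph induced by $\C$, merge $\M\cap\C$ into one node and assign it the value $-g(\C\setminus\M)$. By \eqref{eq_cut} and Gale's theorem, some flow inside $\C$ respects the capacities and has net outflow $g_i$ at each $i\in\C\setminus\M$. Combining these flows over all clusters gives the required flow.
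\end{proof}

\subsection{Analysis of Pruning}

Fix a cluster $\C$. For $A\subseteq\C$ put
\[
\delta(A):=W(A,\C\setminus A),\qquad h(A):=\delta(A)-\kappa b(A).
\]
Condition \eqref{eq_cut} says that $h\ge0$ on unsampled sets. The next lemma bounds the total connectivity of samples that cannot be removed.

\begin{lemma}\label{lem_witness}
Let $\M_\C\subseteq\C$ satisfy \eqref{eq_cut} for $\C$, and let $\emptyset\ne U\subseteq\M_\C$. Suppose that each $v\in U$ has a set $A_v\subseteq\C$ with $A_v\cap\M_\C=\{v\}$ and $h(A_v)<0$. Then
\[
\sum_{v\in U}\lambda_v<2\kappa\,b\Big(\bigcup_{v\in U}A_v\Big).
\]
\end{lemma}

\begin{proof}
Let $H_l$ be the set of nodes lying in at least $l$ of the sets $A_v$, and let $P_v:=A_v\setminus H_2$. No sample lies in $H_2$. Hence $v\in P_v$, and $h(H_l)\ge0$ for $l\ge2$.

We first show that
\begin{equation}\label{eq_multi}
\sum_{v\in U}\delta(A_v)\ge\sum_{v\in U}\delta(P_v)+\sum_{l\ge3}\delta(H_l).
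\end{equation}
For $|U|=3$ this is the classical three-way submodular inequality for cuts \cite[\S6]{LovBook}.

Consider an edge $\{i,j\}$ inside $\C$. Let $I=\{v:i\in A_v\}$ and $J=\{v:j\in A_v\}$, and assume $|I|\le|J|$. The left side of \eqref{eq_multi} counts the edge $|I\triangle J|$ times. If $I=J$, the right side does not count it. If $I\ne J$, the right side counts it
\[
\mathbf 1_{|I|=1}+\mathbf 1_{|J|=1}+(|J|-2)_+-(|I|-2)_+
\]
times. There are three cases.
\begin{itemize}
\item If $|J|=1$, this number is $|I|+1=|I\triangle J|$.
\item If $|I|=1<|J|$, it is $|J|-1\le|I\triangle J|$.
\item If neither set has size $1$, it is at most $|J|-|I|\le|I\triangle J|$.
\end{itemize}
This proves \eqref{eq_multi}.

The sets $P_v$ partition $H_1\setminus H_2$, so
\begin{align*}
\sum_{v\in U}b(A_v)&=\sum_{l\ge1}b(H_l)\\
&=2b(H_1)-\sum_{v\in U}b(P_v)+\sum_{l\ge3}b(H_l).
\end{align*}
Subtracting $\kappa$ times this identity from \eqref{eq_multi}, and using $h(H_l)\ge0$ for $l\ge3$, we obtain
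\[
0>\sum_{v\in U}h(A_v)\ge\sum_{v\in U}\big(\delta(P_v)+\kappa b(P_v)\big)-2\kappa b(H_1).
\]
Finally, $\delta(P_v)+\kappa b(P_v)\ge d(P_v)\ge\lambda_v$ because $v\in P_v\subseteq\C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_local}]
Each boundary node needs one maximum flow for $\lambda_i$ and one for the test. The current set satisfies \eqref{eq_cut} throughout, so the output satisfies the NNSP by Lemma~\ref{lem_cut}.

Let $\M_\C$ be the final set in $\C$ and let $v\in\M_\C$. Let $S$ be the current set at the moment when $v$ was tested. Since $v$ was kept, there is a set $A_v\subseteq\C$ that avoids $S\setminus\{v\}$ and has $h(A_v)<0$. Since $S$ satisfies \eqref{eq_cut}, this set contains $v$. The set $S$ contains $\M_\C$ and all boundary nodes that come after $v$. Therefore $A_v\cap\M_\C=\{v\}$, and every boundary node $i\in A_v$ has $\lambda_i\le\lambda_v$.

For $t>0$, apply Lemma~\ref{lem_witness} to $U=\{v\in\M_\C:\lambda_v\le t\}$. This gives
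\[
\sum_{v\in\M_\C}\lambda_v\mathbf 1_{\lambda_v\le t}
\le2\kappa\sum_{i\in\B_\C}b_i\mathbf 1_{\lambda_i\le t}.
\]
The inequality is trivial when $U$ is empty. It is strict otherwise, in particular for all large $t$. Multiplying by $t^{-2}$ and integrating over $(0,\infty)$ yields $|\M_\C|<2\kappa s_\C$.

The value of $\kappa$ in the second assertion exceeds $1$ and satisfies $2\kappa s_\C\le\lfloor2s_\C\rfloor+1$ for all $\C$. This gives \eqref{eq_exact}, and exact recovery follows from \cite[Theorem 3]{JH}.
\end{proof}

\subsection{Rounding Node Masses}

Theorems~\ref{thm_sharp} and~\ref{thm_koksma} are obtained by rounding a fractional number of samples at each node to an integer. The first lemma allows the integers to be negative. As noted in the introduction, it corresponds to the orientation theorems of \cite{Jaf,Nas}. The proof below combines maximum entropy spanning trees \cite{AGM} with an extremal choice in the manner of Bang \cite{Bang}.

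\begin{lemma}\label{lem_cover}
Consider a weighted graph in which, for every partition of the nodes into $q$ parts, the edges between different parts have total weight at least $(q-1)/2$. For every real vector $\mu$ on the nodes with integer sum, there is an integer vector $z$ with the same sum such that $|\mu(A)-z(A)|\le d(A)$ for all $A$.
\end{lemma}

\begin{proof}
The case of one node is trivial. Otherwise the hypothesis implies that the graph is connected. Fix $\varepsilon\in(0,1)$.

\emph{Step 1: choice of conductances.} For edge lengths $\ell\ge0$ let
\[
F(\ell):=2(1+\varepsilon)\sum_eW_e\ell_e+\log\sum_{\mathcal T}\exp(-\ell(\mathcal T)),
\]
where $\mathcal T$ ranges over the spanning trees. Let $q(t)$ be the number of components of the spanning subgraph formed by the edges with $\ell_e\le t$. By hypothesis, $q(t)-1\le2\sum_eW_e\mathbf 1_{\ell_e>t}$. Kruskal's algorithm therefore gives
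\[
\min_{\mathcal T}\ell(\mathcal T)=\int_0^\infty(q(t)-1)\,dt\le2\sum_eW_e\ell_e .
\]
Hence $F(\ell)\ge2\varepsilon\sum_eW_e\ell_e$, and $F$ attains its minimum over $\ell\ge0$.

At a minimizer, put $c_e:=\exp(-\ell_e)$. Let $\mathbf L$ be the Laplacian with conductances $c_e$, and let $\rho_e$ be the corresponding effective resistance between the endpoints of $e$. By Kirchhoff's formula \cite[Ch.~4]{LP}, a spanning tree drawn with probability proportional to $\exp(-\ell(\mathcal T))$ contains $e$ with probability $c_e\rho_e$. All partial derivatives of $F$ are nonnegative at the minimizer, so
\begin{equation}\label{eq_lev}
c_e\rho_e\le2(1+\varepsilon)W_e\quad\text{for all }e .
\end{equation}

\emph{Step 2: a closest lattice vector.} Let $\mathbf L^+$ be the pseudoinverse of $\mathbf L$. The form $Q(y)=y^{\top}\mathbf L^+y$ is positive definite on vectors with zero sum. Among the integer vectors with the same sum as $\mu$, choose $z$ to minimize $Q(\mu-z)$. Put $\phi:=\mathbf L^+(\mu-z)$.

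For an edge $e=\{i,j\}$, let $a_e$ be the vector with entry $1$ at $i$, entry $-1$ at $j$ and zeros elsewhere. Then $Q(a_e)=\rho_e$, and minimality gives
\[
0\le Q(\mu-z\pm a_e)-Q(\mu-z)=\rho_e\pm2(\phi_i-\phi_j).
\]
By \eqref{eq_lev}, the flow $c_e(\phi_i-\phi_j)$ from $i$ to $j$ has absolute value at most $(1+\varepsilon)W_e$. Its net outflow is $\mathbf L\phi=\mu-z$. Consequently
\[
|\mu(A)-z(A)|\le(1+\varepsilon)\,d(A)\quad\text{for all }A .
\]
Only finitely many integer vectors satisfy these inequalities for some $\varepsilon<1$. One of them therefore works along a sequence $\varepsilon\to0$.
\end{proof}

Negative entries prevent us from bounding the support of $z$ by its sum. The next lemma removes them. It also confines $z$ to a prescribed set of nodes and reserves one unit for a prescribed node.

We use the splitting-off theorem of Lov\'asz \cite{Lov}. Let $v$ be a node of a multigraph in which all degrees are even. Then the edges at $v$ can be paired so that the following operation preserves the size of a minimum cut between any two other nodes: replace each pair $\{v,i\},\{v,j\}$ by an edge $\{i,j\}$, discard loops, and delete $v$. This operation keeps all degrees even and increases no cut. Its use for equalizing degrees is familiar from \cite{GoB}.

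\begin{lemma}\label{lem_round}
Let $T$ be a set of nodes of a weighted graph, and let $r\in T$. Suppose every cut that separates two nodes of $T$ has weight at least $\lambda>0$. Let $\mu\ge0$ be supported on $T$ with integer sum $k\ge1$. Then there is an integer vector $z\ge0$, supported on $T$ and with sum $k$, such that $z_r\ge1$ and
\[
|\mu(A)-z(A)|\le d(A)/\lambda\quad\text{for all }A .
\]
\end{lemma}

\begin{proof}
Scale the weights so that $\lambda=1$. Shrink $T$ so that $\mu_i>0$ for all $i\in T\setminus\{r\}$. If $T=\{r\}$, take $z=\mu$. So assume $|T|\ge2$. We may also assume that the weights are rational. Indeed, approximating them from above preserves the hypothesis, and there are only finitely many candidates for $z$.

\emph{Step 1: equal degrees.} Attach to each $i\in T$ a new leaf $i'$ by an edge of weight $1$. The minimum cut between any two new leaves has weight $1$. Multiply all weights by a common factor that makes them even integers, and regard the result as a multigraph. Split off all original nodes, one after another. Then undo the multiplication and identify each $i'$ with $i$.

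We obtain a weighted graph $\Hh$ on $T$ in which every nontrivial cut has weight at least $1$. Since no cut has increased, every node of $\Hh$ has weighted degree exactly $1$. A set $A$ of original nodes, together with its new leaves, had cut weight $d(A)$ before the splitting. Hence
\begin{equation}\label{eq_dom}
d_\Hh(A\cap T)\le d(A)\quad\text{for all }A .
\end{equation}

\emph{Step 2: rounding at $r$.} Put $z_r:=\max\{1,\lceil\mu_r\rceil\}$ and $\alpha:=z_r-\mu_r\in[0,1]$. For $i\in T\setminus\{r\}$, let $\omega_i\ge0$ be the weight joining $i$ to $r$ in $\Hh$, and put $\mu'_i:=\mu_i-\alpha\omega_i$. The $\omega_i$ sum to $1$, so $\mu'$ has the integer sum $k-z_r$.

\emph{Step 3: rounding elsewhere.} Partition $T\setminus\{r\}$ into $q$ parts. Each part has cut weight at least $1$ in $\Hh$, and the edges to $r$ have total weight $1$. The edges between the parts therefore weigh at least $(q-1)/2$.

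Thus Lemma~\ref{lem_cover} applies to $\Hh-r$ and $\mu'$. It gives integers $z_i$, for $i\in T\setminus\{r\}$, with sum $k-z_r$. For every $A\subseteq T\setminus\{r\}$ they satisfy
\[
|\mu(A)-z(A)|\le d_{\Hh-r}(A)+\alpha\,\omega(A)\le d_\Hh(A).
\]
Since $\mu$ and $z$ have the same sum, the bound $|\mu(A)-z(A)|\le d_\Hh(A)$ extends to all $A\subseteq T$ by complementation.

For $i\ne r$, the choice $A=\{i\}$ gives $z_i\ge\mu_i-1>-1$. Hence $z\ge0$. Extend $z$ by zero outside $T$ and apply \eqref{eq_dom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_sharp}]
Fix a cluster $\C$, merge $\V\setminus\C$ into one node $r$, and let $T:=\B_\C\cup\{r\}$. If a cut separates two nodes of $T$, its side without $r$ is a subset of $\C$ containing a boundary node. Such a cut has weight at least $\lambda_\C$.

Let $k:=\lceil(\kappa+1)w_\C/\lambda_\C\rceil$. Put $\mu_i:=(\kappa+1)b_i/\lambda_\C$ for $i\in\C$, and $\mu_r:=k-\mu(\C)\ge0$. Take $z$ from Lemma~\ref{lem_round} and let $\M_\C:=\{i\in\C:z_i>0\}\subseteq\B_\C$. Since $z\ge0$ and $z_r\ge1$, we have $|\M_\C|\le k-1$. For $A\subseteq\C\setminus\M_\C$,
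\[
(\kappa+1)\,b(A)=\lambda_\C\big(\mu(A)-z(A)\big)\le d(A).
\]
By Lemma~\ref{lem_cut}, the union of the sets $\M_\C$ satisfies NNSP-$(\F,\kappa)$. The last assertion follows with $\kappa=2$, because $\sum_\C w_\C=2W(\partial\F)$ and $\lambda_\C\ge\lambda(\G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_koksma}]
Apply Lemma~\ref{lem_round} with $T=\V$, $\mu=k\pi$ and any $r$. List each node $i$ exactly $z_i$ times. For a signal $u$ let $A_t:=\{i:u[i]>t\}$. Since $\mu-z$ has zero sum,
\[
\sum_i(\mu_i-z_i)\,u[i]=\int_{\mathbb R}\big(\mu(A_t)-z(A_t)\big)\,dt .
\]
Together with the coarea formula $\int_{\mathbb R}d(A_t)\,dt=\TV u$, this proves \eqref{eq_koksma}.

For sharpness, take a ring with unit weights, $N>k$ nodes and uniform $\pi$. Any $k$ nodes miss an arc of at least $(N-k)/k$ nodes. For the indicator of this arc, the left side of \eqref{eq_koksma} is at least $1/k-1/N$ and the right side is $1/k$. Let $N\to\infty$.
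\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), use \eqref{eq_hit} with $\pi=\beta/\beta(\V)$ and $k=\lceil(\kappa+1)\beta(\V)/\lambda\rceil$. Every unsampled set $A$ then satisfies $(\kappa+1)b(A)\le(\kappa+1)\beta(A)\le d(A)$, and Lemma~\ref{lem_cut} applies.

For (b), take the set of Theorem~\ref{thm_sharp} for $\kappa=2$ and add the nodes of Theorem~\ref{thm_koksma} for uniform $\pi$. Adding nodes preserves the NNSP, so $u=\hat x-x$ satisfies $\TV u\le6\Delta_\F(x)$. The signal $|u|$ vanishes on the samples and has total variation at most $\TV u$. Thus \eqref{eq_koksma} gives $\frac1N\sum_i|u[i]|\le\TV u/(k\lambda)$, and the coarea formula gives $\max_i|u[i]|\le\TV u/\lambda$. Multiplying the two bounds proves the claim.
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop_lower}]
Let $q=\lceil(\kappa+1)w/\lambda\rceil-1$ in case (a), and $q=\lfloor2w/\lambda\rfloor$ in case (b). In both cases $q\ge\lfloor2w/\lambda\rfloor$, so $q\ge2$ and $q>w/\lambda$.

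Take two cliques on $q$ nodes, with edge weights $(\lambda-w/q)/(q-1)$, as the clusters. Join them by a perfect matching with edge weights $w/q$. A set of $m$ nodes within one clique has cut weight
\[
m\,\frac wq+m(q-m)\,\frac{\lambda-w/q}{q-1}.
\]
This is concave in $m$. It equals $\lambda$ at $m=1$ and $w\ge\lambda$ at $m=q$. Hence $w_\C=w$, and $\lambda_i=\lambda$ for every clique node $i$.

To enlarge the graph, attach any number of leaves to the clique nodes, placing each leaf in the cluster of its neighbour. This changes neither $w_\C$ nor the values $\lambda_i$ of the clique nodes. Let $A_i$ consist of the clique node $i$ and its leaves. Each cluster is the disjoint union of $q$ such sets, and each has $d(A_i)=\lambda$ and $b(A_i)=w/q$. It suffices to show that every $A_i$ must contain a sample.

In case (a) we have $(\kappa+1)w/q>\lambda$, so an unsampled $A_i$ violates Lemma~\ref{lem_cut}.

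In case (b), let $x$ be the indicator of the cluster that does not contain $i$. Raising $x$ to $1$ on $A_i$ changes its total variation by $\lambda-2w/q\le0$. If $A_i$ is unsampled, the modified signal is feasible for \eqref{eq_tv}, so $x$ is not the unique solution.
\end{proof}

\end{document}
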